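\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ex}[theorem]{Example}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\OPT}{\mathrm{OPT}_{\max}}
\newcommand{\TD}{\mathrm{TD}}
\newcommand{\lock}{\mathrm{lock}}
\newcommand{\far}{\textsf{far}}
\newcommand{\fault}{\textsf{fault}}
\newcommand{\sz}[1]{|#1|_\tau}

\title{Active Learning of Halfspaces: the Price of the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The classical guarantees for pool-based active learning of halfspaces in $\reals^d$ lose a factor of $d$ relative to the optimal label complexity of the pool. We show that this factor is unavoidable in three senses. First, there are pools of polynomial size in which every realizable labeling is certified by $d^{1+\epsilon}$ labels, while every learner needs $\Omega(d^2/\log^2 d)$ queries to find it. Thus the general bound on label complexity in terms of the teaching dimension is essentially tight for halfspaces. Second, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial-time learner comes within a factor of $d^{1-\epsilon}$ of the optimum on all pools. Third, for targets with margin $\gamma$, the $O(d\log(1/\gamma))$ approximation factor of greedy volume splitting is tight in both parameters at once, up to the logarithm of that factor. This answers a question of Gonen, Sabato and Shalev-Shwartz. The first two results rest on a general method for embedding a search problem in a pool, so that every halfspace which does not encode an instance of the problem is easy to certify.
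\end{abstract}

\section{Introduction}

A pool-based active learner is given $m$ unlabeled examples and tries to recover all their labels while paying for few of them. For halfspaces in $\reals^d$, some pools can be labeled with $O(d\log m)$ queries and others require all $m$ \citep{Das04}. A learner is therefore measured against $\OPT$, the smallest worst-case number of queries achievable on the given pool.

Three general guarantees are relevant here. The first compares $\OPT$ with the \emph{teaching dimension} $\TD$, the number of labels needed to certify a labeling which has already been guessed \citep{GK95}. Clearly $\TD\le\OPT$, and results of \citet{Mos83} and \citet{Heg95} imply that for halfspaces the gap is $O(d\log m)$. The second is for the greedy learner that splits the set of consistent labelings as evenly as it can. This learner is within a factor of $O(d\log m)$ of optimal \citep{Ark98,Das04}, but its direct implementation takes exponential time. The third is due to \citet{GSS13}. Their algorithm, ALuMA, follows \citet{TK01} in splitting the \emph{volume} of the version space. It runs in polynomial time and, by an analysis that builds on \citet{GoK11}, it is within a factor of $O(d\log(1/\gamma))$ of optimal when the target has margin $\gamma$.

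In all three cases the factor $d$ comes from a halving argument that applies to any hypothesis class. One might expect convexity to allow something better. Indeed, \citet{GSS13} show that the dependence on the margin is needed for greedy splitting in the plane, and leave open whether the dependence on $d$ is needed. We prove the following, for every fixed $\epsilon>0$.
\begin{enumerate}
\item There are pools of polynomial size with $\TD\le d^{1+\epsilon}$ and $\OPT=\Omega(d^2/\log^2d)$. The lower bound is unconditional and also holds for randomized learners.
\item Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no efficient learner, greedy or not, has approximation factor $d^{1-\epsilon}$.
\item Greedy volume splitting can lose a factor of $\Omega(M/\log M)$, where $M=d\log(1/\gamma)$. This holds already for inverse-polynomial margins.
\end{enumerate}
Geometrically, the first result gives a hyperplane arrangement in which \emph{every} cell has almost the smallest possible number of facets, yet locating a point by testing it against the hyperplanes takes almost $d^2$ tests.

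The closest published hardness results concern arbitrary classes $\mathcal H$ given as tables, for which a factor of $\Omega(\log|\mathcal H|)$ follows from Set Cover \citep{LN04,PZ23}. That factor is logarithmic in the input size, whereas ours is polynomial, and our class is fixed to be all halfspaces. The restriction to queries from the pool is essential: with synthesized queries, nearly $d\log m$ labels always suffice \citep{HKLM20}. Teaching a \emph{random} cell of an arrangement is known to take $O(d)$ examples \citep{KSYC20}. Our main difficulty is to control all the cells simultaneously.

\section{On the challenges in proving lower bounds for halfspaces}

It is easy to build a pool on which learning is slow. The following example, based on \citet{Das04}, shows why this does not suffice.

\begin{ex}
Place $k$ points on a circle, so that a halfspace can cut off any one of them. Finding that point takes about $k$ queries. With $k$ such circles in orthogonal subspaces, learning takes about $k^2$ queries in dimension $O(k)$. However, the halfspace that cuts off nothing can only be certified by all $k^2$ labels. Hence there is no gap between teaching and learning.
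\end{ex}

To rule out this halfspace we need a linear constraint which guarantees that each of the $k$ searches has a solution. A single constraint can do this if the searches take place at different scales.

\begin{ex}\label{ex:digits}
Let $\delta\ll1/k$, let $\pi$ be a permutation of $[k]$, and let $z_{\pi(t)}=\delta^t$. The sum of the coordinates of $z$ does not depend on $\pi$. Once the coordinates equal to $\delta,\ldots,\delta^{t-1}$ are known, this sum proves that some other coordinate has magnitude at least $\delta^t/k$, without saying which. Thus the same $k$ dimensions hold $k$ successive searches.
\end{ex}

Two obstacles remain. The learner must be forced to perform the searches in order. We achieve this by hiding the examples of each search among many decoys, at an address revealed by the previous search. Similar uses of addresses appear in \citet{ABK16}.

The more serious obstacle is that $\TD$ and $\OPT$ are maxima over all halfspaces, almost none of which encode a permutation. We add examples that say nothing new about the intended targets, but locate any target which is caught violating the encoding. These examples create new cells, which must be easy as well. We therefore arrange them in a constant number of random levels, so that the labels in the higher levels imply almost all the labels in the next one.

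\section{Definitions and Preliminaries}

A \emph{pool} is a finite set $X\subseteq\reals^d$ of size $m$. A \emph{target} is a vector $w$ that is orthogonal to no example.\footnote{Allowing ties with $\mathrm{sgn}(0)=1$ changes nothing. After negating some examples, the pool lies in an open halfspace, and then ties create no new labelings.} It labels $x$ by $\mathrm{sgn}\langle w,x\rangle$, and its \emph{margin} is $\min_{x\in X}|\langle w,x\rangle|/(\|w\|\|x\|)$. A target is \emph{consistent} if it agrees with the labels queried so far. The consistent targets form the \emph{version space}, and a label is \emph{implied} if they all agree on it.

$\OPT$ is the smallest worst-case number of queries with which a deterministic learner can make all labels implied. $\TD$ is the smallest number such that, for every target, some set of at most this many labels implies all the others. A randomized learner receives $X$ and a query budget $T$. It has \emph{approximation factor} $a$ if, for every pool and target, it outputs all the labels correctly with probability at least $2/3$ whenever $T\ge a\cdot\OPT$. It is \emph{efficient} if its running time is polynomial in the bit length of its input.

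\citet{Heg95} proves that a finite class $\mathcal H$ can be learned with $O(E\log|\mathcal H|)$ queries if every labeling, realizable or not, has a restriction to $E$ examples that agrees with at most one member of $\mathcal H$. For halfspaces $\log|\mathcal H|=O(d\log m)$, and by Carath\'eodory's theorem an unrealizable labeling is unrealizable on some $d+1$ examples. If $X$ spans $\reals^d$ then $\TD\ge d$, and so
\begin{equation}\label{eq:heg}
\TD\le\OPT=O(\TD\cdot d\log m).
\end{equation}

Let $P$ be the uniform distribution on the unit ball. An example $x$ splits the version space into two sides, $V_x^+$ and $V_x^-$. A learner is \emph{$\alpha$-approximately greedy} if each of its queries maximizes $P(V_x^+)P(V_x^-)$ up to a factor of $\alpha$. With high probability, ALuMA has this property for $\alpha=4$. Since the larger side has at least half the mass, the queried example $x$ satisfies
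\begin{equation}\label{eq:greedy}
\min_\pm P(V_x^\pm)\ge\frac1{2\alpha}\min_\pm P(V_{x'}^\pm)\qquad\text{for all }x'\in X.
\end{equation}

Throughout, constants, including the degrees of polynomials, may depend on $\epsilon$ and $\alpha$.

\section{Lower Bounds for Active Learning of Halfspaces}

Our first result shows that the factor $d$ in Equation~(\ref{eq:heg}) cannot be replaced by a smaller power of $d$.

\begin{theorem}\label{thm:gap}
For every $\epsilon>0$ and infinitely many $d$, there is a pool of $d^{O(1)}$ examples in $\reals^d$ with $\TD\le d^{1+\epsilon}$, on which any learner that succeeds with probability $2/3$ for every target needs $\Omega(d^2/\log^2d)$ queries.
\end{theorem}

The same construction yields pools that are easy for an optimal learner and hard for an efficient one.

\begin{theorem}\label{thm:hard}
Let $\epsilon>0$. If an efficient learner has approximation factor $d^{1-\epsilon}(\log m)^{O(1)}$, then $\mathrm{NP}\subseteq\mathrm{P/poly}$. This holds even if the guarantee is required only for targets with margin at least $2^{-d}$. Moreover, the value of $\OPT$ cannot be approximated within $d^{1-\epsilon}$ in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
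\end{theorem}

Both theorems are proved in Section~\ref{sec:construction}, and both use exponentially small margins. For greedy volume splitting, a factor of $d$ is lost even when the margin is inverse-polynomial. In the first round every example halves the version space exactly, so any choice is greedy. Like \citet{GSS13} in their planar lower bound, we fix this first choice.

\begin{theorem}\label{thm:greedy}
For every $\alpha\ge1$ there is $\gamma_0>0$ such that the following holds for all $d\ge3$ and $\gamma\le\gamma_0d^{-6}$. Let $M=d\ln(1/\gamma)$. There are a pool in $\reals^d$, an example $x_1$ in it, and a target with margin at least $\gamma$, such that every $\alpha$-approximately greedy learner that starts with $x_1$ makes
\[
\Omega(M/\log M)\cdot\OPT
\]
queries before the majority vote of its version space labels the pool correctly.
\end{theorem}

The proof is in Appendix~\ref{app:greedy}. Its idea is that the first $d$ queries turn the version space into a cone, whose mass below height $y$ is roughly proportional to $y^{d-2}$. Such a cone has room for $M/\log M$ layers whose masses decrease by polynomial factors. We put a polygonal arc in each layer and the target near the apex. A greedy learner queries every edge of every arc on its way down, while an optimal learner first finds the right layer.

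\section{The Construction}\label{sec:construction}

We first describe a game in which a player reads approximate values of affine functions, and state a lemma that converts it into a pool. We then express Example~\ref{ex:digits} as such a game.

\subsection{From Gauges to Pools}

Let $D$ be large, $d=D+1$ and $\theta=1/(10D)$. A small number $\rho$ is fixed in Lemma~\ref{lem:compile} below.

\begin{definition}
A \emph{gauge system} consists of a number $\tau\in[2^{-D^2},1/4]$ and at most $D^{15}$ affine functions $f:\reals^D\to\reals$, called \emph{gauges}, with coefficients in $[-D,D]$. Each gauge has a set $V_f\subseteq[-1/4,1/4]$ of at most $D$ \emph{nominal values}, which includes $0$. All these numbers are rational. We write $\sz{c}=\max(|c|,\tau)$.

A \emph{state} is a point $p\in[-1/\rho,1/\rho]^D$. It is \emph{honest} if $p\in[0,1]^D$ and every gauge satisfies either $f(p)\ge2/3$, in which case its \emph{reading} is \far, or $|f(p)-v|\le\rho|v|$ for some $v\in V_f$, in which case its reading is $v$.
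\end{definition}

In the game, an adversary holds a state $p$ which need not be honest. The player asks about gauges, one at a time. For a gauge $f$ the adversary may answer
\begin{itemize}
\item \far, provided that $|f(p)|\ge1/3$;
\item a value $v\in V_f$, provided that $|f(p)-v|\le\theta\sz{v}$;
\item \fault, which is always permitted.
\end{itemize}
The player wins on hearing \fault. The player also wins once, for each gauge, the answers imply that $|f(p)|\le1/3$ or imply that $f(p)\ge2/3$. A strategy \emph{wins at $p$} if it wins against all answers permitted at $p$.

To a state $p$ we associate the vector $w(p)=(1,\rho p)\in\reals^d$.

\begin{lemma}\label{lem:compile}
Fix $\epsilon\in(0,1)$. There are an efficiently computable $\rho=\rho(D,\epsilon)$ with $d^{-O(1)}\le\rho\le d^{-15}$, and a randomized polynomial-time procedure that maps a gauge system to a pool of $d^{O(1)}$ examples in $\reals^d$, such that with probability $1-o(1)$ the following hold.
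\begin{enumerate}
\item[(a)] For honest $p$, the target $w(p)$ has margin at least $\tau d^{-O(1)}$. On such targets, the label of each example is an efficiently computable function of the reading of one known gauge. Conversely, the labels show which gauges read \far.
\item[(b)] For every strategy that asks at most $Q$ questions there is a deterministic learner that makes
\[
O\big((Q+d^{1+\epsilon}\log^2d)\log d\big)
\]
queries, after which all labels are implied, unless the target is a multiple of $w(p)$ for a state $p$ at which the strategy does not win.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:compile}. It is important that the size of the pool is polynomial although $\tau$ may be exponentially small.

\subsection{A Sequence of Locks}

Let $k$ be a large even integer, let $b=11\lceil\log_2k\rceil$, and let $b\le n\le k$. Let $\Phi_1,\ldots,\Phi_k$ be CNF formulas, each with $n$ variables and at most $n$ clauses of at most three literals. The first $b$ bits of an assignment are its \emph{address}. A state consists of vectors $y_1,\ldots,y_k\in\reals^n$ and $z\in\reals^k$, so $D=k(n+1)$. Set $\delta=\rho^2$ and $\tau=\delta^{k+4}$. The gauges are as follows, where we list only the nonzero nominal values.
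\begin{itemize}
\item The \emph{sum gauge} $\delta\big(\sum_{l}z_l-\sum_{t=1}^k\delta^t\big)$.
\item For each clause of each $\Phi_t$, a \emph{clause gauge}: $1/4$ plus the sum of its literals, written as $y_{t,i}$ or $1-y_{t,i}$.
\item For $t\in[k]$ and $a\in\{0,1\}^b$, the \emph{gate}
\[
g_{t,a}=\sum_{i\le b:\,a_i=0}y_{t,i}+\sum_{i\le b:\,a_i=1}(1-y_{t,i}).
\]
For $t=0$ we use a single dummy address $a_0$, and let $g_{0,a_0}$ denote the zero function.
\item For $t,l\in[k]$ and each $g_{t-1,a}$, the \emph{lock}
\[
\lock_{t,a,l}=g_{t-1,a}+\delta(\delta^t-z_l),
\]
with nominal values $\delta^{t+1}$ and $-\delta^{u+1}$ for $1\le u<t$.
\item For each lock and each $i\in[n]$, the \emph{reader} $\lock_{t,a,l}+\delta^{t+2}y_{t,i}$, with the nominal values of the lock and also $\delta^{t+2}$.
\end{itemize}
For large $k$ there are fewer than $D^{15}$ gauges. We say that $g_{t-1,a}$ \emph{guards} itself and the locks and readers built from it. At any state, a gauge differs from the gate that guards it by at most $3\rho$.

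Suppose that each $y_t$ is a satisfying assignment of $\Phi_t$, with address $a_t$, and that $z_{\pi(t)}=\delta^t$ for a permutation $\pi$. We call such a state \emph{intended}. It is honest, with the following readings. The sum gauge and the gates $g_{t,a_t}$ read $0$. The clause gauges, and all gauges guarded by some $g_{t,a}$ with $a\ne a_t$, read \far. Finally, for $l=\pi(u)$ the readings are
\begin{equation}\label{eq:readings}
\begin{array}{c|ccc}
 & u<t & u=t & u>t\\ \hline
\lock_{t,a_{t-1},l} & -\delta^{u+1} & 0 & \delta^{t+1}\\
\text{its $i$'th reader} & -\delta^{u+1} & \delta^{t+2}y_{t,i} & \delta^{t+1}
\end{array}
\end{equation}
with relative error at most $2\delta\le\rho$.

We now show that a player who knows the addresses wins quickly at any state. Call $a_1,\ldots,a_k$ \emph{valid advice} for $p$ if, whenever $y_t$ is within $1/3$ of a satisfying assignment of $\Phi_t$ in every coordinate, the address of that assignment is $a_t$.

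\begin{lemma}\label{lem:win}
For any $a_1,\ldots,a_k$ there is a strategy with $O(D)$ questions that wins at every state for which this advice is valid.
\end{lemma}

\begin{proof}
We may assume that the answer \fault\ is never given. Note that an answer $0$ implies $|f(p)|\le\tau$.

First ask the sum gauge. Its absolute value is at most $\delta(k/\rho+1)<1/3$, so the answer is $0$ and
\begin{equation}\label{eq:sum}
\Big|\sum_lz_l-\sum_{u=1}^k\delta^u\Big|\le\delta^{k+3}.
\end{equation}
Next ask all the gates $g_{u,a_u}$. Let $t$ be the first index answered \far, or $t=k$ if there is none. Then $|g_{u,a_u}|\le\tau$ for $u<t$, so no gauge guarded by these gates can be answered \far.

Ask $\lock_{t,a_{t-1},l}$ for every $l$. There are three cases.
\begin{itemize}
\item The answer $\delta^{t+1}$ implies $|z_l|\le2\theta\delta^t$.
\item The answer $0$ implies $|z_l-\delta^t|\le2\delta^{k+3}$. We then say that $l$ has rank $t$.
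\item The answer $-\delta^{u+1}$ implies $|z_l-\delta^u|\le2\theta\delta^u$. In this case ask $\lock_{u,a_{u-1},l}$. Its absolute value is at most $3\theta\delta^{u+1}$, while its nonzero nominal values have absolute value at least $\delta^{u+1}$. So the answer is $0$, and $|z_l-\delta^u|\le2\delta^{k+3}$. We then say that $l$ has rank $u$.
\end{itemize}
Let $c_u$ be the number of indices of rank $u$. By Equation~(\ref{eq:sum}),
\[
\Big|\sum_{u\le t}(c_u-1)\delta^u\Big|\le2k\theta\delta^t+\delta^{k+3}+2\delta^{t+1}<\delta^t/2.
\]
If $u\le t$ were the first index with $c_u\ne1$, the left side would be at least $\delta^u-2k\delta^{u+1}>\delta^t/2$. Hence each $u\le t$ is the rank of exactly one index $l_u$, and $|\lock_{u,a_{u-1},l_u}|\le\tau$.

For every $u\le t$ ask the $n$ readers of this lock. Their absolute values are at most $\tau+\delta^{u+2}/\rho\le2\rho\delta^{u+1}$, so each answer is $0$ or $\delta^{u+2}$. It follows that $y_u$ is within $2\theta$ of a known Boolean vector in every coordinate. If this vector violates a clause of $\Phi_u$, ask the gauge of that clause. Its value is within $6\theta$ of $1/4$, which forces the answer \fault. So the vector satisfies $\Phi_u$, and since the advice is valid, its address is $a_u$.

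Consequently $|g_{t,a_t}|\le2\theta b\le1/5$, and this gate was not answered \far. Thus $t=k$, and all the $y_u$ have been read. The answers now imply that every clause gauge is at least $1$, that $|g_{u,a_u}|\le1/5$, and that $g_{u,a}\ge4/5$ for $a\ne a_u$. Since locks and readers are within $3\rho$ of their gates, the player has won. The number of questions is at most $kn+3k+2$.
\end{proof}

\subsection{Learning without the Addresses}

A learner that is not told the addresses must either open the locks in order or guess an address.

\begin{lemma}\label{lem:guess}
Fix a pool for the system above that satisfies Lemma~\ref{lem:compile}(a), and satisfying assignments $y_1,\ldots,y_k$ with addresses $a_1,\ldots,a_k$. Suppose that a learner with budget $T=\lfloor k^2/25\rfloor$ succeeds with probability at least $2/3$ on $w(p)$ for every intended state $p$. There is a simulation of this learner, with polynomial overhead, that outputs at most $T+1$ guesses of the form $(u,a)$, such that:
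\begin{enumerate}
\item A guess $(u,a)$ is output only before the simulation has accessed $y_u$.
\item With probability at least $2/3-o(1)$, some guess $(u,a)$ has $a=a_u$.
\end{enumerate}
\end{lemma}

\begin{proof}
The simulation draws $\pi$ uniformly and proceeds in stages $t=1,2,\ldots$. At the start of stage $t$ it has accessed only $y_1,\ldots,y_{t-1}$ and $\pi(1),\ldots,\pi(t-1)$. By Lemma~\ref{lem:compile}(a), each query can be answered from one reading.

The readings of the sum gauge and the clause gauges are constant. For a gauge guarded by $g_{u,a}$ with $u\ge t$, the simulation outputs the guess $(u,a)$ and uses the reading \far. By Equation~(\ref{eq:readings}), every other reading is determined by the data already accessed, except for those of $\lock_{t,a_{t-1},l}$ and its readers when $l\notin\{\pi(1),\ldots,\pi(t-1)\}$. For these, the simulation tests whether $\pi(t)=l$. If not, the reading is $\delta^{t+1}$. If so, it accesses $y_t$, uses the true reading, and starts stage $t+1$. When the learner stops, if $y_k$ has not been accessed and the output labeling shows a unique gate $g_{k,a}$ that does not read \far, the simulation outputs the guess $(k,a)$.

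Given the past, $\pi(t)$ is uniform on $k-t+1$ indices at the start of stage $t$, and each query tests at most one of them. For $t\le k/2$, the conditional probability that stage $t$ is completed within $k/4$ queries is therefore at most $1/2$. Completing $k/2$ stages within $T$ queries requires all but $4k/25$ of them to be this short. By Hoeffding's inequality, this has probability $o(1)$. So with probability $1-o(1)$, $y_k$ is never accessed.

Now couple the simulation with a real run on the intended state $(y_1,\ldots,y_k,\pi)$. If none of the guesses made during the queries is correct, the two runs coincide. If in addition the real run succeeds and $y_k$ is not accessed, then the final guess is correct.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Assume $\epsilon<1$. Take $n=b$ and formulas with no clauses, so that $d=\Theta(k\log k)$. Fix a pool satisfying Lemma~\ref{lem:compile} with parameter $\epsilon/2$. Every state has valid advice, obtained by rounding its coordinates. By Lemmas~\ref{lem:compile}(b) and~\ref{lem:win}, for every target there is a learner whose $O(d^{1+\epsilon/2}\log^3d)$ queries imply all the labels. Hence $\TD\le d^{1+\epsilon}$ for large $k$.

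For the lower bound, draw $y_1,\ldots,y_k$ independently and uniformly. Each guess in Lemma~\ref{lem:guess} is then correct with probability $2^{-b}$, and $(T+1)2^{-b}=o(1)$. So no learner with budget $T=\Omega(d^2/\log^2d)$ succeeds with probability $2/3$ on all targets.
\end{proof}

For Theorem~\ref{thm:hard} we let the formulas determine the addresses. The last step of the proof prunes a list of candidate prefixes, a technique from work on enumerative counting and membership comparability \citep{CH89,Siv99}.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Assume $\epsilon<1$. Let $\epsilon'=\epsilon/5$ and $n=\lceil k^{\epsilon'}\rceil$, and apply Lemma~\ref{lem:compile} with parameter $\epsilon'$. Suppose that one list of addresses is valid advice for all states. Then by Lemma~\ref{lem:win}, with probability $1-o(1)$,
\begin{equation}\label{eq:ratio}
\OPT\le d^{1+2\epsilon'},\qquad\text{whereas}\qquad T=\lfloor k^2/25\rfloor=\Omega(d^{2-2\epsilon'}).
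\end{equation}
Since $m=d^{O(1)}$, the ratio $T/\OPT$ exceeds $d^{1-\epsilon}(\log m)^{O(1)}$ for large $k$. Intended targets have margin $2^{-O(k\log d)}\ge2^{-d}$. So Lemma~\ref{lem:guess} applies to the assumed learner.

\paragraph{Guessing one address.} Let $\mathcal U$ be the set of satisfiable formulas of the allowed size whose satisfying assignments all have the same address. Then $\ln|\mathcal U|=O(n\log n)$. Fix a satisfying assignment for each of them. Given a nonempty $\mathcal U'\subseteq\mathcal U$, draw $\Phi_1,\ldots,\Phi_k$ independently and uniformly from $\mathcal U'$. Their addresses are valid advice for all states. Build the pool and run the simulation, stopping the learner if it exceeds its time bound. With probability at least $1/2$ some guess is correct. Thus there are $i$ and $u$ such that the $i$'th guess equals $(u,a_u)$ with probability at least $1/(2k(T+1))\ge k^{-3}$.

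This guess is computed without $y_u$. By averaging, we can fix all the random choices other than $\Phi_u$, together with the assignments of the other formulas. This gives a circuit of size $k^{O(1)}$ that outputs the address of at least a $k^{-3}$ fraction of the formulas in $\mathcal U'$.

\paragraph{Listing every address.} Start with $\mathcal U'=\mathcal U$, remove the formulas on which the circuit is correct, and repeat. After at most $k^3\ln|\mathcal U|+1\le k^5$ rounds no formula is left. We obtain a circuit of polynomial size that maps each $\Phi\in\mathcal U$ to a list of at most $k^5$ strings containing its address.

\paragraph{Solving satisfiability.} Let $\Psi$ be a 3-CNF formula with at most $\sqrt n$ variables and clauses, and with exactly one satisfying assignment. For $j=1,2,\ldots$ we maintain at most $k^5$ strings of length $j$, one of which is a prefix of this assignment. To advance, extend each string by one bit in both ways. Draw a random linear map $A:\mathbb F_2^j\to\mathbb F_2^b$. It is injective on the at most $2k^5$ candidates, except with probability $2k^{10}2^{-b}\le2/k$.

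Consider the formula stating that $\Psi$ holds and that the address equals the image under $A$ of the first $j$ variables of $\Psi$. It can be written with $O(b\sqrt n)\le n$ variables and clauses, so it belongs to $\mathcal U$. Keep the candidates whose image is in its list. At most $k^5$ remain, including the correct one. With probability $1-o(1)$ this process finds the satisfying assignment, which can then be verified.

SAT reduces in randomized polynomial time to finding satisfying assignments of uniquely satisfiable 3-CNF formulas \citep{VV86}, and randomness can be removed from polynomial-size circuits \citep{Adl78}. Hence $\mathrm{NP}\subseteq\mathrm{P/poly}$.

\paragraph{Approximating the value.} Let every $\Phi_t$ be a given 3-CNF formula, written on the non-address variables. If it is unsatisfiable, any advice is valid and Equation~(\ref{eq:ratio}) holds. If it is satisfiable, all addresses occur in satisfying assignments, and the argument for Theorem~\ref{thm:gap} gives $\OPT>T$. Both conclusions hold with probability $1-o(1)$, so an approximation within $d^{1-\epsilon}$ puts 3-SAT in BPP.
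\end{proof}

\section{Discussion}

For halfspaces, finding a labeling can be almost $d$ times more expensive than certifying it, which is the largest gap that the general theory allows. The same gap can separate efficient learners from optimal ones, and greedy volume splitting essentially attains its worst-case guarantee.

The results have two limitations. The targets in Theorems~\ref{thm:gap} and~\ref{thm:hard} have $\log(1/\gamma)$ almost linear in $d$. These theorems therefore do not exclude a better dependence on $d$, for a learner that is not greedy, when the margin is large. In addition, Theorem~\ref{thm:hard} is matched by a learner that takes exponential time, and we do not show that the factor $d\log m$ can be attained efficiently.

Lemma~\ref{lem:compile} does not depend on the particular locks that we used. It may be useful for other lower bounds in which the benchmark ranges over all halfspaces, while the hard targets form a small structured set.

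\appendix

\section{Proof of Lemma~\ref{lem:compile}}\label{app:compile}

We index the coordinates of $\reals^d$ by $0,\ldots,D$, and write $\phi(w)$ for $\langle\phi,w\rangle$. Let $s=\lceil d\ln^2d\rceil$ and $\lambda=\lceil d^\epsilon\rceil$.

All uniform random reals are drawn from a sufficiently fine grid of inverse-polynomial mesh. We only estimate probabilities of intervals of inverse-polynomial length, and the grid at most doubles these. In particular, if $g$ is uniform in $[-1,1]^d$ and $w$ is a unit vector, then conditioning on all coordinates of $g$ except the one where $|w_i|$ is largest gives, for any $a$,
\begin{equation}\label{eq:anti}
\prob[\,|g(w)-a|\le t\,]\le2\sqrt d\,t.
\end{equation}

We also use the following observation. If each of at most $N$ independent events has probability at most $1/(2N)$, then $s$ or more occur with probability at most $2^{-s}$. This permits a union bound over $e^{O(d\log d)}$ cases. Examples are the points of a net of inverse-polynomial mesh on the sphere, and the sign patterns of polynomially many affine functions on $\reals^{2d}$.

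\subsection{Pencils with Random Levels}

A \emph{pencil} consists of vectors $\phi,\psi$ and polynomially many numbers $c$, called \emph{teeth}. Each tooth contributes the example $\phi-c\psi$. The \emph{ratio} of the pencil at $w$ is $r(w)=\phi(w)/\psi(w)$. Two teeth have different labels exactly when the ratio is defined and lies between them. Since the labels are monotone in $c$, binary search \emph{resolves} a pencil, that is, makes all its labels implied, with $O(\log d)$ queries.

We space teeth on a logarithmic scale. Let $H$ be the odd piecewise linear function that interpolates $H(0)=0$ and $H(2^j\tau)=j+1$ for $j=0,1,\ldots$. Its slope at $c$ is between $1/\sz c$ and $2/\sz c$, and therefore
\begin{align}
|c-c'|&\le2\sz c\,|H(c)-H(c')| &&\text{if }|H(c)-H(c')|\le1,\label{eq:H1}\\
|H(c)-H(c')|&\le4|c-c'|/\sz c &&\text{if }|c-c'|\le\sz c/2.\label{eq:H2}
\end{align}

The next lemma resolves polynomially many pencils at nearly the cost of $d$ of them, with no assumption on the conditioning of the vectors $\phi_i$. It combines barycentric spanners \citep{AK04} with inference from a random sample, as in \citet{Cla95} and \citet{KLMZ17}.

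\begin{lemma}\label{lem:levels}
Let $N$, $1/\zeta$ and $1/\eta$ be polynomially bounded and at least $2$. Consider at most $N$ pairs $(\phi_i,\psi_i)$ with $\|\psi_i\|\le2$, each with a range $R_i\subseteq[-1/2,1/2]$ that is a union of polynomially many closed intervals. Put $\Lambda=256dN/\zeta$ and $\eta_j=\eta\Lambda^{-j}$, and let $J=O(1)$ be the least integer with $\lambda^J\ge dN$.

Independently for each $i$, draw a level $j_i\ge0$ with $\prob[j_i\ge j]=\lambda^{-j}$, and a uniform phase $\omega_i\in[0,1)$. The teeth of pencil $i$ are the endpoints of its intervals, and the points $c\in R_i$ with $H(c)\in\eta_{j_i}(\mathbb Z+\omega_i)$.

With probability $1-o(1)$, no level exceeds $J$ and the following holds for every target and every $\hat w\in\reals^d$. Let $G=\{i:|\psi_i(\hat w)|>2\zeta\}$. Suppose that the labels of all endpoints are implied, and that $|\psi_i(w')|\ge\zeta$ for all $i\in G$ and all consistent unit vectors $w'$. Then $O(\lambda s\log d)$ further queries resolve all pencils in $G$.
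\end{lemma}

\begin{proof}
Some level exceeds $J$ with probability at most $N\lambda^{-J}\le1/d$. (In that event the construction may be abandoned.)

For a target $w$, let $S$ be the set of $i\in G$ with $r_i(w)\in R_i$. The labels of the endpoints determine $S$, and they resolve the other pencils in $G$. For $i\in S$, let $c_i$ be the largest number not exceeding $r_i(w)$ with $H(c_i)\in\eta_{J+1}\mathbb Z$. Call $(S,(c_i)_{i\in S})$ the \emph{profile}. It is determined by the signs of polynomially many affine functions of $(w,\hat w)$, which do not depend on the levels or the phases. Hence there are $e^{O(d\log d)}$ profiles.

Given a profile, define $a_i=(\phi_i-c_i\psi_i)/\sz{c_i}$. Say that $B\subseteq S$ \emph{covers} $i$ if $a_i$ is a linear combination of $(a_l)_{l\in B}$ with coefficients in $[-1,1]$. With probability $1-o(1)$, the following hold for every profile.
\begin{enumerate}
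\item[(i)] For every $j\le J$ and every $B\subseteq S$ with $|B|\le d$: if $B$ covers all members of $S$ of level greater than $j$, then it covers all but $\lambda s$ members of level $j$.
\item[(ii)] Fewer than $s$ indices $i\in S$ have $H(c_i)$ within $\eta_{j_i}/(8N)$ of $\eta_{j_i}(\mathbb Z+\omega_i)$.
\end{enumerate}
For (i), fix the profile, $j$ and $B$, and condition on which uncovered indices have level at least $j$. If there are more than $\lambda s$ of them, the probability that none has a greater level is at most $(1-1/\lambda)^{\lambda s}\le e^{-s}$. There are at most $(N+1)^d$ choices of $B$. For (ii), given the levels, these are independent events of probability at most $1/(2N)$. A union bound gives both claims.

The learner goes through the levels $j=J,\ldots,0$. At each level it applies binary search to those pencils in $S$ that are not yet resolved. We bound their number. Among the vectors $a_i$ of level greater than $j$, choose a basis of their span with maximal volume, and let $B$ be its index set. By Cramer's rule, $B$ covers all these indices.

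Let $w'$ be any consistent unit vector. Each pencil $l\in B$ is already resolved, so $|H(r_l(w'))-H(c_l)|\le2\eta_{j+1}$. By Equation~(\ref{eq:H1}),
\[
|a_l(w')|=|\psi_l(w')|\cdot\frac{|r_l(w')-c_l|}{\sz{c_l}}\le8\eta_{j+1}.
\]
If $B$ covers $i$, it follows that $|r_i(w')-c_i|/\sz{c_i}\le8d\eta_{j+1}/\zeta=\eta_j/(32N)$. By Equation~(\ref{eq:H2}), $|H(r_i(w'))-H(c_i)|\le\eta_j/(8N)$. Thus if $i$ has level $j$, is covered, and is not one of the exceptions in (ii), then no tooth separates the ratios of two consistent vectors. As the labels of its endpoints are implied, this pencil is already resolved. So at most $\lambda s+s$ binary searches are needed at each of the $J+1$ levels.
\end{proof}

\subsection{The Pool}

Set $N=sD^{15}$, $\kappa=\theta/(100d)$, $\zeta=\kappa/(100dN)$ and $\eta=\theta/100$. With $\Lambda$ and $J$ as in Lemma~\ref{lem:levels}, set
\[
\rho=\frac{\eta\Lambda^{-J}}{Nd^{15}},\qquad \iota=\frac{\zeta\rho}{d^2},\qquad \eta'=\frac{\theta\zeta\iota}{12}.
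\]
These three numbers are inverse-polynomial and depend only on $D$ and $\epsilon$. The pool has three parts.

\paragraph{The frame.} These are the examples $e_0\pm e_i$ for $1\le i\le D$.

\paragraph{Inner pencils.} For a gauge $f$, let $\phi_f$ be the vector with $\phi_f(w(p))=f(p)$ for all $p$. Create $s$ pencils $(\phi_f,\psi)$ with $\psi=e_0+\kappa g$, using an independent uniform $g\in[-1,1]^d$ for each. Apply Lemma~\ref{lem:levels} to all the inner pencils, with range $[-1/2,1/2]$ and parameter $\eta$. This gives the \emph{coarse} teeth.

The \emph{window} of $v\in V_f$ is $\{c:|c-v|\le\theta\sz v/4\}$. An interval between consecutive coarse teeth of a pencil of $f$ is \emph{refined} if it meets no window of $f$. Apply Lemma~\ref{lem:levels} again, with fresh randomness, the refined intervals as ranges, and parameter $\eta'$. This gives the \emph{fine} teeth. Since $H(1/2)=O(D^2)$, there are polynomially many teeth.

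\paragraph{Outer pencils.} Create $2s$ pencils with $\phi$ and $\psi$ independent and uniform in $[-1,1]^d$. Their teeth are the multiples $c$ of $\iota/d^8$ in $[-d^4,d^4]$ that satisfy $|\phi_0-c\psi_0|\ge d^{-9}$.

\medskip
With probability $1-o(1)$, both applications of Lemma~\ref{lem:levels} succeed and the following hold.
\begin{enumerate}
\item[(G1)] For every unit $w$, fewer than $s$ inner pencils have one of $|\psi(w)|$, $|\phi(w)\pm\psi(w)/2|$ at most $2\zeta$.
\item[(G2)] For every orthonormal pair $(w,u)$, all but fewer than $s$ outer pencils are \emph{good}, meaning that $|\psi(w)|\ge d^{-3}$ and $|\phi(w)\psi(u)-\phi(u)\psi(w)|\ge d^{-6}$.
\item[(G3)] No inner pencil $(\phi_f,\psi)$ has a coarse tooth within $4\rho\sz v$ of $v/\psi_0$, for any $v\in V_f$.
\end{enumerate}

For (G1), the three vectors have norm at most $d^2/\rho=\zeta/\iota$. It suffices to consider a net of mesh $\iota$, with threshold $3\zeta$. By Equation~(\ref{eq:anti}), a pencil fails at a given net point with probability at most $30\sqrt d\,\zeta/\kappa\le1/(2N)$.

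For (G2), use a net of orthonormal pairs with mesh $d^{-8}$, and double both thresholds. The first condition fails with probability at most $4d^{-5/2}$. If it holds, then $\psi(u)w-\psi(w)u$ has norm at least $2d^{-3}$, so the second fails with probability at most $2d^{-5/2}$ over $\phi$. The sum is less than $1/(4s)$.

For (G3), by Equation~(\ref{eq:H2}), each of at most $ND$ pairs of a pencil and a value fails with probability $O(\rho\Lambda^J/\eta)=O(1/(Nd^{15}))$ over the phase.

\subsection{Honest Targets}

We prove part (a). Let $p$ be honest and $w=w(p)$. All the frame labels are positive. For an outer tooth, the last $D$ coordinates contribute at most $2\rho d^5<d^{-9}/2$ to $\phi(w)-c\psi(w)$. So its label is the sign of $\phi_0-c\psi_0$, whatever $p$ is.

For an inner pencil of $f$ we have $r(w)=f(p)/\psi(w)$, where $|\psi(w)-\psi_0|\le\kappa d\rho$ and $|\psi_0-1|\le\kappa$. If $f$ reads \far, then $r(w)\ge0.6$ and all the labels of the pencil are positive. If $f$ reads $v$, then $|r(w)-v/\psi_0|\le3\rho|v|$. By (G3), $r(w)$ lies in the coarse interval that contains $v/\psi_0$, at distance at least $\rho\tau$ from its ends. This interval meets the window of $v$, so it has no fine teeth in its interior. The label of the tooth $c$ is therefore $\mathrm{sgn}(v/\psi_0-c)$.

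In particular, the tooth $1/2$ is positive exactly when $f$ reads \far. All examples have polynomially bounded norm, so the margin is at least $\tau d^{-O(1)}$.

\subsection{Arbitrary Targets}

We prove part (b). The learner first queries the frame and resolves the outer pencils, using $O(s\log d)$ queries. Say that the target is \emph{located} if the consistent unit vectors form a set of diameter at most $\iota$.

\paragraph{A located target.} Let $\hat w$ be a consistent unit vector, and resolve the fewer than $s$ pencils that are exceptional for $\hat w$ in (G1). For every other inner pencil, the labels of the teeth $\pm1/2$ are implied, since these examples have norm at most $\zeta/\iota$. Moreover, $|\psi(\hat w)|>2\zeta$ implies $|\psi(w')|\ge\zeta$ for all consistent unit $w'$. So Lemma~\ref{lem:levels} yields the labels of all coarse teeth. These include the endpoints of the refined intervals, and a second use of the lemma yields the labels of all fine teeth. The cost is $O(\lambda s\log d)$.

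\paragraph{The frame labels are not all equal.} We claim that the target is already located. Let $w$ be the target, normalized to unit length. Some $|w_i|$ exceeds $|w_0|$, so $e_0=w_0w+\sigma u$, where $u$ is a unit vector orthogonal to $w$ and $\sigma\ge1/\sqrt2$. An outer pencil that is good for $(w,u)$ has $|r(w)|\le d^{7/2}$ and
\[
|\phi_0-r(w)\psi_0|=\sigma\,\frac{|\phi(u)\psi(w)-\phi(w)\psi(u)|}{|\psi(w)|}\ge\frac{d^{-6}}{\sqrt{2d}}\ge2d^{-9}.
\]
Hence the two multiples of $\iota/d^8$ that surround $r(w)$ are teeth. Every consistent unit $w'$ then has $|r(w')-r(w)|\le\iota/d^8$, and so $|\phi(w)\psi(w')-\phi(w')\psi(w)|\le\iota/d^7$.

Write $w'=aw+\sigma'u'$, with $u'$ a unit vector orthogonal to $w$. By (G2), some outer pencil is good for both $(w,u)$ and $(w,u')$. This gives $|\sigma'|\le\iota/d$, so $w'$ is within $2\iota/d$ of $w$ or of $-w$. The second option is impossible, because $w$ and $w'$ agree on the frame, and some frame example $x$ has $|\langle x,w\rangle|\ge1/\sqrt d$. The claim follows.

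\paragraph{The frame labels are all equal.} By negating the target and all labels, assume that they are positive. Every consistent vector is then a positive multiple of $w(p)$ for a state $p$, and we call these states consistent. For every state and inner pencil, $|\psi(w(p))-1|\le\kappa d=\theta/100$. Together with Equation~(\ref{eq:H1}), this has two consequences when the ratio of a pencil of $f$ at $w(p)$ lies in a coarse interval:
\begin{itemize}
\item The whole interval is within $\theta\sz{f(p)}/20$ of $f(p)$.
\item If the ratio at $w(p')$ lies in the same interval, then $|f(p')-f(p)|\le\theta\sz{f(p)}/20$.
\end{itemize}

The learner now runs the strategy. To answer a question about $f$, it resolves one pencil of $f$. If \far\ or a nominal value is a permitted answer for all consistent states, it gives that answer. Otherwise it answers \fault. This takes $O(Q\log d)$ queries in total.

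Suppose that the strategy wins without a fault. Then for each gauge, either all consistent states have $|f|\le1/3$ or all have $f\ge2/3$. So the labels of all teeth $\pm1/2$ are implied. Also, every consistent unit $w'$ has $\psi(w')\ge1/(2\sqrt d)\ge\zeta$ for all inner pencils. Two uses of Lemma~\ref{lem:levels}, with $\hat w=e_0$, finish the labeling.

Finally, suppose that \fault\ is answered for $f$. The ratio of the resolved pencil lies in $[-1/2,1/2]$, since otherwise \far\ would be permitted. By the second consequence above, every consistent $p$ satisfies
\[
|f(p)|<0.4\qquad\text{and}\qquad|f(p)-v|>\theta\sz v/2\quad\text{for all }v\in V_f,
\]
since otherwise \far\ or $v$ would be permitted for all consistent states. By the first consequence, the ratio of each of the $s$ pencils of $f$ lies in a refined interval. Taking $v=0$ also shows that $|f(p)|\ge\theta\sz{f(p)}/2$.

The learner resolves these $s$ pencils. Let $w,w'$ be consistent, with $\|w\|=1$. In each of the pencils,
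\[
|r(w')-r(w)|\le2\eta'\sz{r(w)}\le5\eta'|r(w)|/\theta.
\]
In particular $\phi_f(w)$ and $\phi_f(w')$ have the same sign, so we can rescale $w'$ by a positive number to make them equal. Then $\psi(w')=\psi(w)r(w)/r(w')$, and hence $|\psi(w-w')|\le12\eta'/\theta$ for all $s$ pencils. Applying (G1) to the direction of $w-w'$ gives $\|w-w'\|\le6\eta'/(\theta\zeta)=\iota/2$. After normalization, $w'$ is within $\iota$ of $w$. The target is located, and the learner finishes as above.

In every case the number of queries is $O((Q+\lambda s)\log d)$. This completes the proof of Lemma~\ref{lem:compile}. \qed

\section{Proof of Theorem~\ref{thm:greedy}}\label{app:greedy}

The notation in this appendix is independent of Section~\ref{sec:construction} and Appendix~\ref{app:compile}.

\paragraph{The pool.} Let $n=d-2$, $F=\lceil M^2\rceil$, $\sigma=1/(2dF)$, $\beta=1/(5\alpha d)$ and $q=(\sigma^3/(1000\alpha))^{1/n}$. Let $S$ be the largest integer with $q^S\ge40\alpha d^3\gamma$. If $\gamma_0$ is small enough, then $40\alpha d^3\gamma\le\sqrt\gamma$ and $\ln(1/q)=\Theta(\ln(M)/d)$, so $S=\Theta(M/\log M)$ and $S\ge2$. For $j\in[S]$ and $i\in[F]$ put
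\[
b_j=\frac{q^j}{2d},\qquad\Delta_j=\frac{b_j}{3n},\qquad\xi_i=\frac12+i\sigma,\qquad
\ell_{j,i}(\xi)=b_j+\Delta_j\big(1-\xi^2+(\xi-\xi_i)^2\big).
\]
Each $\ell_{j,i}$ is affine in $\xi$, and maps $[0,1]$ into $[b_j,b_j+2\Delta_j]$. The bands $[b_j,b_j+3\Delta_j]$ are disjoint, because $q(1+1/n)<1$.

Write $w=(u_1,\ldots,u_n,r,r')$ and $t(u)=u_1/\beta+u_2+\cdots+u_n$. The pool consists of the $d$ coordinate vectors, with $x_1$ the one that reads $u_1$, and the examples $x_{j,i}$ defined by
\[
\langle w,x_{j,i}\rangle=t(u)-\ell_{j,i}(1)\,r-\ell_{j,i}(0)\,r'.
\]
We call $\{x_{j,i}:i\in[F]\}$ \emph{layer} $j$. On the slice $(r,r')=(\xi,1-\xi)$, this inner product is $t(u)-\ell_{j,i}(\xi)$.

The target has $r=r'=1/2$ and all $u_i=\beta b_S/(2n)$, so that $t(u)\le b_S/2$. It labels the coordinate vectors positively and all the layers negatively. Its norm is at most $1$ and $\|x_{j,i}\|\le2/\beta$, so its margin is at least $\beta b_S/(4d)\ge\gamma$.

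\paragraph{The optimal learner.} For an arbitrary target, first query the coordinate vectors. The derivative of $\langle w,x_{j,i}\rangle$ with respect to $\xi_i$ is $-2\Delta_j(\xi_ir'-(1-\xi_i)r)$. If $r$ and $r'$ have opposite signs, the labels in each layer are therefore monotone in $i$, and binary search finds them all with $O(S\log F)$ queries.

Otherwise, after possibly negating the target, it lies on the slice with $\xi\in(0,1)$. Query one example from each layer. Since the bands are disjoint, these labels imply those of all but at most two layers, which are then queried in full. Altogether $\OPT=O(d+S\log F+F)=O(F)$.

\paragraph{The first $d$ greedy queries.} Version spaces are cones, so their masses can be computed under the standard Gaussian distribution. Suppose that only coordinate vectors, including $x_1$, have been queried. Each remaining coordinate vector halves the version space exactly. The label of $x_{j,i}$ can be negative only if $|u_1|$ is at most $\beta$ times the sum of the absolute values of the other coordinates. This has conditional probability at most $\beta d=1/(5\alpha)$. By Equation~(\ref{eq:greedy}), the learner queries all coordinate vectors before any layer.

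\paragraph{The remaining queries.} The version space is now inside the positive orthant. We measure it on the slice, where $P$ induces a density proportional to $\|w\|^{-d}$, that is, to
\[
\big(1+4(\xi-\tfrac12)^2+2\|u\|^2\big)^{-d/2}.
\]
This expression is at most $1$, and it is at least $1/e$ when $|\xi-\frac12|\le1/d$ and $t(u)\le1/d$. Normalize volume so that $\{u\ge0:t(u)\le y\}$ has volume $y^n$. Define
\[
R^\pm_{j,i}=\big\{(u,\xi):u>0,\ |\xi-\xi_i|\le\sigma/4,\ 0<\pm(t(u)-\ell_{j,i}(\xi))<\Delta_j\sigma^2/2\big\}.
\]
In both regions $t(u)$ lies in band $j$. For these values of $\xi$ and for $i'\ne i$,
\[
\ell_{j,i'}(\xi)-\ell_{j,i}(\xi)\ge\Delta_j\big(\tfrac9{16}-\tfrac1{16}\big)\sigma^2=\Delta_j\sigma^2/2.
\]
So $R^-_{j,i}$ agrees with the target on layers $1,\ldots,j$, and $R^+_{j,i}$ disagrees with it on these layers only at $x_{j,i}$. Each region has mass at least
\[
\mu_j=\frac1e\cdot\frac\sigma2\cdot nb_j^{n-1}\cdot\frac{\Delta_j\sigma^2}2=\frac{\sigma^3b_j^n}{12e}.
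\]
In contrast, within the orthant, the negative side of any example in a layer after $j$ has mass at most
\[
\big(b_{j+1}(1+1/n)\big)^n\le e\,q^nb_j^n<\frac{\mu_j}{10\alpha}.
\]

Suppose that no layer after $j$ has been touched, and that $x_{j,i}$ has not been queried. Then both sides of $x_{j,i}$ have mass at least $\mu_j$, so by Equation~(\ref{eq:greedy}) the next query is not in a later layer. Hence the learner queries all of layers $1,\ldots,S-1$ before it touches layer $S$.

Until then the version space contains $R^-_{S-1,1}$, on which layer $S$ is positive. The mass of this region is more than ten times that of the negative side of any example in layer $S$, so the majority vote mislabels the whole layer. It also does so during the coordinate queries, where the negative side has conditional probability at most $1/5$. The learner therefore needs at least $(S-1)F=\Omega(M/\log M)\cdot\OPT$ queries. \qed

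\end{document}
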